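# The Priors for Which Empirical Bayes Intervals Control the FCR

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhao and Hwang (2010) proved that empirical Bayes confidence intervals asymptotically control the Bayes false coverage rate (FCR) under every selection rule when the prior is normal. We ask for which other priors this is true. The means are i.i.d. from a prior that is not a point mass, and the known variances are i.i.d. and independent of the means. If the variances take infinitely many values, the plug-in intervals work for no other prior, however the hyper-parameters are estimated. The reason is a Liouville theorem, which fails from dimension three on.

When the variances can be arbitrarily small, we find the exact class in every dimension. It consists of the normal densities multiplied by superharmonic functions, and a single estimator serves the whole class. We also find the exact class for the logarithmically corrected intervals that Zhao and Hwang recommend, assuming in addition a cutoff $z\ge1$ and variances with a finite second moment. These intervals work if and only if the prior is the normal distribution with the same mean and variance $\tau^2$, multiplied by a function satisfying $h''\le h/(z\tau)^2$. This forces the excess kurtosis to be at most $1/z^2$, and the bound is attained.

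*Keywords:* Liouville theorem; Prior robustness; Selective inference; Superharmonic functions.

## 1. Introduction

Benjamini and Yekutieli (2005) introduced the *false coverage rate (FCR)*, the expected proportion of selected confidence intervals that miss their parameters. Zhao and Hwang (2010), referred to as ZH below, proposed to average it over a prior and to require control for each prior in a class. They proved that the intervals obtained by plugging moment estimators into the normal posterior do this asymptotically for the normal class, *regardless of the selection rule*. They also recommended a wider version with a logarithmic correction, due to Hwang, Qiu and Zhao (2009).

A criterion stated for a class of priors invites the question of how large the class really is. A normal prior is usually only a working assumption, and ZH found that a version of their corrected intervals performed well on data that probably violate it. One might expect the intervals to be conservative for some non-normal priors, perhaps those with light tails. We show that the uncorrected intervals never are, and we identify exactly which priors the correction adds.

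That Bayes intervals are immune to selection under the correct prior is classical; see Dawid (1994) and Yekutieli (2012). Testing intervals on subsets of the sample space goes back to Buehler (1959). Armstrong, Kolesár and Plagborg-Møller (2022) study the average coverage of linear shrinkage intervals under non-normal priors, and give robust critical values, also after selection on a prescribed range of outcomes. Xie (2026) obtains asymptotic conditional coverage by estimating posterior quantiles nonparametrically. Neither paper determines the priors for which the parametric intervals survive all selection rules.

The closest earlier work is Barnes, Dytso, Liu and Poor (2024), who show that only normal priors have linear posterior medians. From them we borrow the reduction to a convolution, the Fourier analysis of its positive solutions, and the use of cosine-modulated priors. Their condition is an equation on the line. Ours is an inequality, in any dimension, and we handle it by writing the coverage kernel as a second-order operator applied to a positive function. The roles of superharmonicity and of dimension three echo Brown (1971) and Stein (1981) on point estimation. The expansion behind Theorem 2.5 is of the kind used for matching priors by Bickel and Ghosh (1990) and Ghosh and Mukerjee (1993).

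In section 2, we treat fixed hyper-parameters, and also non-normal working priors. In section 3, we allow arbitrary estimators of the hyper-parameters. In section 4, we apply the results to the recommended intervals. All proofs are in the Appendix.

## 2. General Theorems on Bayes Intervals

Let $\theta_1,\dots,\theta_p$ be i.i.d. from a prior $G$ on $\mathbb R^d$. Let $\sigma_1,\dots,\sigma_p$ be observed, positive, i.i.d. and independent of the $\theta_i$'s, and let $S$ be the support of their law in $(0,\infty)$. Given these, the $X_i\sim N(\theta_i,\sigma_i^2I)$ are independent. Intervals correspond to $d=1$.

A selection rule picks $R$ indices on the basis of all the $(X_i,\sigma_i)$. If $V$ of the selected sets $CI_i$ miss their parameters, then $FCR_G=E\{(V/R)I(R>0)\}$. By Theorem 2.1 of ZH, this is the expected average of the posterior non-coverage probabilities over the selected indices. The worst rule selects the largest of them, so

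$$\sup_{\text{rules}}FCR_G=E\max_{i\le p}P_G(\theta_i\notin CI_i\mid\text{data}).\tag{1}$$

Write $\phi$ for the $N(0,I)$ density, $Z$ for a vector with this density, and $F_\delta$ for the c.d.f. of $\chi^2_d$ with noncentrality $\delta$. Fix $0<q<1$ and define $r>0$ by $F_0(r^2)=1-q$. When $d=1$ we write $z$ for $r$. For a working prior $N(\mu,\tau^2I)$ with $\tau>0$, put

$$M=\frac{\tau^2}{\tau^2+\sigma^2},\qquad m=\mu+M(x-\mu),\qquad s^2=M\sigma^2 .$$

For a constant $0\le\beta\le r^2$, consider the closed ball

$$CI_{\mu,\tau}(x,\sigma)=\{\theta:\ |\theta-m|^2\le s^2(r^2-\beta\log M)\}.\tag{2}$$

The choice $\beta=0$ gives the Bayes ball. The choice $\beta=d$ gives the logarithmic correction of Casella and Hwang (1983), which for $d=1$ is that of Hwang, Qiu and Zhao (2009).

We call (2) *valid at $\sigma$* if $P_G(\theta\in CI_{\mu,\tau}(x,\sigma)\mid x,\sigma)\ge1-q$ for all $x$. The posterior probability of a closed ball is upper semicontinuous in its center, its radius and $(x,\sigma)$, so it is enough to check a dense set of $x$. By (1), the balls control the FCR for all $p$ and all rules if and only if they are valid at every $\sigma\in S$.

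Let $h$ be the measure obtained by dividing $G$ by the $N(\mu,\tau^2I)$ density, and let $h_s$ be its image under $\theta\mapsto\theta/s$. The true posterior is proportional to $\phi((\theta-m)/s)\,h(d\theta)$. Hence, for $c>0$, $0<\gamma<1$ and $k(v)=\{I(|v|\le c)-\gamma\}\phi(v)$,

$$P_G(|\theta-m|\le cs\mid x,\sigma)-\gamma=\frac{(k*h_s)(m/s)}{(\phi*h_s)(m/s)}.\tag{3}$$

These convolutions converge locally uniformly because $s<\tau$. Differential inequalities below are in the sense of distributions, so no smoothness of $G$ is assumed.

**THEOREM 2.1.** *Let $c>0$, $a\ge0$ and $\gamma=F_{a^2}(c^2)$. There is a strictly positive kernel $K$, depending only on $(a,c,d)$, with the following property. For every $G,\mu,\tau,\sigma$, the function $u=K*h_s$ is finite, and*

$$P_G(|\theta-m|\le cs\mid x,\sigma)\ge\gamma\ \text{ for all }x\quad\Longleftrightarrow\quad\Delta u\le a^2u .$$

For the Bayes ball we have $a=0$, so $u$ is positive and superharmonic. On the line and in the plane, such a function is constant.

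**THEOREM 2.2.** *Let $\beta=0$ and $d\le2$.*

*(a) If (2) is valid at $\sigma$, its posterior coverage equals $1-q$ for almost every $x$.*

*(b) If (2) is valid at infinitely many values of $\sigma$, then $G=N(\mu,\tau^2I)$.*

*(c) For $d=1$, (2) is valid at $\sigma$ if and only if $\sup_yh([y,y+1])<\infty$ and the Fourier transform of $h$ is a sum of point masses at frequencies $\omega$ with $\hat k(s\omega)=0$. Here*

$$\hat k(\omega)=\int_{-z}^z\phi(v)\cos(\omega v)\,dv-(1-q)e^{-\omega^2/2}.$$

**Example.** Integration by parts gives $\hat k(\omega)=2\phi(z)\sin(z\omega)/\omega+O(\omega^{-2})$, so $\hat k$ has infinitely many positive zeros. If $\omega_1$ is one of them, the prior with $h(\theta)\propto1+\cos(\omega_1\theta/s)$ has posterior coverage exactly $1-q$. Thus equal variances do admit non-normal priors, but only those with ripples at particular frequencies.

On the line, part (a) does not require contrived selection rules. Reporting the largest or the smallest observations is enough.

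**THEOREM 2.3.** *Let $\beta=0$ and $d=1$, and fix $\sigma$. Suppose that, for every $t\ge0$,*

$$P_G(\theta\notin CI_{\mu,\tau}\mid X>\mu+t)\le q\quad\text{and}\quad P_G(\theta\notin CI_{\mu,\tau}\mid X<\mu-t)\le q .$$

*Then the posterior coverage equals $1-q$ for almost every $x$, and $G$ has the form in Theorem 2.2(c).*

We now turn to general $d$ and $\beta$. Put $\lambda=\beta d/r^2$, and let $\mathcal G_\lambda(\mu,\tau)$ be the class of priors satisfying

$$\tau^2\Delta h\le\lambda h .\tag{4}$$

**THEOREM 2.4.** *The following are equivalent: (a) $G\in\mathcal G_\lambda(\mu,\tau)$; (b) the ball (2) is valid at every $\sigma>0$; (c) it is valid along some sequence $\sigma_n\to0$.*

*When they hold, $|\theta-m|^2/s^2$ is, given any $(x,\sigma)$, stochastically no larger than $\chi^2_d$ with noncentrality $\lambda(1-M)$. Moreover, $G$ is sub-Gaussian.*

The lack of robustness on the line is not special to normal working priors. Theorem 2.2 of ZH says that Bayes intervals control the FCR under their own prior. The next theorem is a converse.

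**THEOREM 2.5.** *Let $g$ be a strictly positive $C^2$ probability density on $\mathbb R$. Let $CI_g(x,\sigma)$ be the equal-tailed $1-q$ posterior interval under $g$, or a measurably chosen shortest one. If $P_G(\theta\in CI_g\mid x,\sigma)\ge1-q$ for all $x$ along some sequence $\sigma_n\to0$, then $G$ has density $g$.*

## 3. Empirical Bayes Approach

Let $\hat\mu\in\mathbb R^d$ and $\hat\tau\ge0$ be arbitrary functions of the data, and set $CI_i=CI_{\hat\mu,\hat\tau}(X_i,\sigma_i)$. When $\hat\tau=0$, this is the single point $\hat\mu$. We say that the procedure *controls the FCR at $G$* if

$$\limsup_{p\to\infty}\ \sup_{\text{rules}}FCR_G\le q .$$

This is the property that Theorem 3.1 of ZH establishes for normal priors. Let $\mathcal G_\lambda$ be the union of the classes $\mathcal G_\lambda(\mu,\tau)$ over $\mu$ and $\tau>0$.

**THEOREM 3.1.** *Assume that $G$ is not a point mass.*

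*(a) Let $\beta=0$ and $d\le2$, and let $S$ be infinite. Some choice of $(\hat\mu,\hat\tau)$ controls the FCR at $G$ if and only if $G=N(\mu,\tau^2I)$ for some $\mu$ and $\tau$.*

*(b) Let $\inf S=0$, with $d$ and $0\le\beta\le r^2$ arbitrary. Some choice of $(\hat\mu,\hat\tau)$ controls the FCR at $G$ if and only if $G\in\mathcal G_\lambda$.*

The estimators here may be tailored to $G$ and need not converge. In case (a), therefore, no better estimator can enlarge the class of ZH.

The estimators used by ZH, written for general $d$, are

$$\hat\mu=\bar X,\qquad\hat\tau^2=\Big(\frac1{dp}\sum_i|X_i-\bar X|^2-\frac1p\sum_i\sigma_i^2\Big)_+ .\tag{5}$$

**THEOREM 3.2.** *Assume that $G$ is not a point mass, $\inf S=0$ and $E\sigma_i^4<\infty$. The procedure based on (5) controls the FCR at $G$ if and only if $G$ has finite second moments and belongs to $\mathcal G_\lambda(\mu,\tau)$ with*

$$\mu=E\theta,\qquad\tau^2=E|\theta-\mu|^2/d .$$

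*For $\beta=0$ this means $G=N(\mu,\tau^2I)$, in every dimension. If $G$ has finite second moments and the condition fails, then $\liminf FCR_G>q$ for a rule with $R/p\to\eta>0$.*

For $d\ge3$, the class $\mathcal G_0$ is infinite-dimensional. It contains the priors with

$$h(\theta)\propto1+\sum_{j=1}^n w_j|\theta-t_j|^{2-d},\qquad w_j\ge0,$$

which can be skewed and have any number of peaks. The moment estimators miss these priors because the relevant $\mu$ and $\tau$ are determined by the tails. We therefore use exponential moments.

Fix $\sigma_*$ with $P(\sigma_i\le\sigma_*)>0$. Let $\hat\ell(t)$ be the logarithm of the average of $\exp(t\cdot X_i-\sigma_i^2|t|^2/2)$ over the $i$ with $\sigma_i\le\sigma_*$, or zero if there are none. With $T=(\log p)^{1/3}$ and coordinate vectors $e_j$, put

$$\hat\mu_j=\frac{\hat\ell(Te_j)-\hat\ell(-Te_j)}{2T},\qquad
\hat\tau^2=\Big(\frac1{dT^2}\sum_{j=1}^d\{\hat\ell(Te_j)+\hat\ell(-Te_j)\}\Big)_+ .\tag{6}$$

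**THEOREM 3.3.** *For $\beta=0$ and any law of the variances, the procedure based on (6) controls the FCR at every $G\in\mathcal G_0$. Under a normal prior, its centers and radii differ from those of the Bayes balls by $o_P(1)$ times the Bayes radius, uniformly in $i$.*

When $\inf S=0$, this one procedure thus works at every non-degenerate prior at which any plug-in Bayes ball can work. That class is larger than the normal family exactly when $d\ge3$.

## 4. Application to the Recommended Intervals

The intervals recommended by ZH, their equation (6), are (2) with $d=\beta=1$. They use the estimators (5), with $\hat\tau^2$ truncated below at a level that tends to zero. We read their half-length as $\sigma\{M(z^2-\log M)\}^{1/2}$, as in Hwang, Qiu and Zhao (2009), and take the additional square root in their display to be a misprint.

The assumptions on the variances below hold for the inverse gamma laws in the simulations of ZH.

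**THEOREM 4.1.** *Assume that $z\ge1$, $\inf S=0$, $E\sigma_i^4<\infty$, and $G$ is not a point mass. The recommended intervals control the FCR at $G$ if and only if $G$ has a finite mean $\mu$ and variance $\tau^2$, and its density is the $N(\mu,\tau^2)$ density times a function $h$ with*

$$h''\le\frac{h}{z^2\tau^2}.$$

*The skewness $\kappa_3$ and excess kurtosis $\kappa_4$ of such a prior satisfy*

$$\kappa_4+z^2\kappa_3^2\le z^{-2},$$

*and one of these priors has $\kappa_4=z^{-2}$.*

The correction was introduced for a normal prior, but it also buys a nonparametric class of priors. This class contains every sufficiently small, compactly supported $C^2$ perturbation of $h=1$ that preserves the mass, mean and variance. The class is nevertheless narrow: at $q=5\%$, the excess kurtosis cannot exceed $z^{-2}\approx0.26$. It also excludes every prior with an atom at zero, a common model for microarrays.

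## 5. Conclusion

Under the stated conditions on the variances, FCR control for every selection rule is equivalent to a differential inequality for the ratio of the true prior to the working prior. For Bayes intervals, that inequality leaves only the working prior. The logarithmic correction enlarges the class by an explicit amount, and so does passing to three or more dimensions with a suitable estimator.

Our results identify when the level $q$ is exceeded, but not by how much. They assume known variances. For $\beta>0$, we have not found one estimator that serves all of $\mathcal G_\lambda$.

## Appendix: Proofs

We use two forms of Liouville's theorem (Armitage and Gardiner, 2001). A nonnegative superharmonic function on $\mathbb R^d$ is constant if $d\le2$, and a nonnegative harmonic function is constant for every $d$. Throughout, $C$ denotes a finite constant, and $\zeta$ a nonnegative smooth function of compact support.

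**Proof of Theorem 2.1.** We first construct the kernel.

**LEMMA A.1.** *If $\gamma=F_{a^2}(c^2)$, there is a radial $C^1$ function $K>0$ with $(a^2-\Delta)K=k$ and $K+|\nabla K|\le C\phi$. It depends pointwise continuously on $(a,c)$, and $C$ is locally bounded in $(a,c)$.*

*Proof.* We write radial functions as functions of the radius. Let $\psi(t)$ be the average of $e^{av_1}$ over the sphere $|v|=t$. Then $\Delta\psi=a^2\psi$ and $0\le\psi'\le a\psi$. Put

$$J(t)=\int_0^tk(\rho)\psi(\rho)\rho^{d-1}d\rho .$$

We have $J(\infty)=0$, because

$$\int k(v)e^{av_1}dv=e^{a^2/2}\{P(|Z+ae_1|\le c)-\gamma\}=0 .$$

Since $k$ is positive up to $c$ and negative afterwards, $J>0$ on $(0,\infty)$.

For $t\le c$, we have $J(t)\le\phi(0)\psi(t)t^d/d$. For $t>c$,

$$J(t)=\gamma\int_t^\infty\phi\psi\rho^{d-1}d\rho\le\phi(t)\psi(t)t^{d-1}\int_0^\infty e^{ay-y^2/2}(1+y/c)^{d-1}dy .$$

Thus $J(t)\le C\phi(t)\psi(t)t^{d-1}$ for all $t$. Define

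$$K(\rho)=\psi(\rho)\int_\rho^\infty\frac{J(t)}{t^{d-1}\psi(t)^2}\,dt .$$

As $\psi$ is nondecreasing, $0<K(\rho)\le C\int_\rho^\infty\phi\le C'\phi(\rho)$. Also,

$$\rho^{d-1}(\psi K'-K\psi')=-J .$$

This gives $|K'|\le C\phi$ and $K'(0)=0$. Differentiating it gives $\Delta K-a^2K=-k$ for $\rho\ne0,c$, and hence in distributions, since $K$ is $C^1$. Continuity in $(a,c)$ follows by dominated convergence. ∎

By the lemma, $u=K*h_s$ is finite and $C^1$, and $(a^2-\Delta)u=k*h_s$. As $x$ ranges over $\mathbb R^d$, so does $m/s$. Hence (3) and upper semicontinuity prove the theorem. ∎

**Proof of Theorem 2.2.** Take $a=0$ and $c=r$. Validity makes $u$ positive and superharmonic, hence constant. Therefore $k*h_s=0$ almost everywhere, proving (a).

Since $K$ is bounded below on the unit ball and $u$ is constant, $h$ gives uniformly bounded mass to unit balls. It is therefore a tempered distribution, and $\hat k(s\omega)\hat h=0$. The transform $\hat k$ is an entire function of $|\omega|$ that is not identically zero, so it vanishes at only finitely many radii in each bounded range.

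In (b), $s$ takes infinitely many values in $(0,\tau)$. For each $\omega\ne0$, one of them has $\hat k(s\omega)\ne0$. So $\hat h$ is supported at the origin and $h$ is a polynomial. The bound on unit balls makes it constant.

In (c), $\hat h$ is supported on the discrete set where $\hat k(s\omega)=0$. Multiply $\hat h$ by a smooth bump isolating one such frequency. The inverse transform is a polynomial times a complex exponential. It is bounded, being the convolution of $h$ with a Schwartz function. So the polynomial is constant, and $\hat h$ is a point mass at that frequency.

Conversely, the stated form implies $\hat k(s\omega)\hat h=0$. Then $k*h_s=0$ almost everywhere, which gives validity. ∎

**Proof of Theorem 2.3.** Take $\mu=0$, $a=0$ and $c=z$. Put $b=\sigma^2/\tau^2$ and $\rho(y)=e^{-by^2/2}$. The marginal density of $y=m/s$ is proportional to $\rho\cdot(\phi*h_s)$. Since $|u'|+|u''|\le C\,\phi*h_s$, both $u'\rho$ and $u''\rho$ are integrable. By (3), the hypotheses say that

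$$-\int_t^\infty u''\rho\ge0\quad\text{and}\quad-\int_{-\infty}^{-t}u''\rho\ge0\qquad(t\ge0).\tag{A1}$$

Let $U(y)=u(y)+u(-y)$, and let $D(t)=-\int_t^\infty U''\rho$ be the sum of the two quantities in (A1).

For $0<\epsilon<b$, let $y_\epsilon>1$ be the larger root of $by\{1-\epsilon(y-1)\}=\epsilon$. Then $y_\epsilon\to\infty$ as $\epsilon\to0$. Define a continuous function $\chi$ that equals $1$ on $[0,1]$, equals $1-\epsilon(y-1)$ on $[1,y_\epsilon]$, and is proportional to $\rho$ afterwards. The two derivatives match at $y_\epsilon$, so for small $\epsilon$, $\chi$ is convex and decreasing on $[1,\infty)$. The function $w=\chi/\rho$ is bounded and nondecreasing, with $w(0)=1$. Fubini's theorem gives

$$-\int_0^\infty U''\chi=D(0)+\int_0^\infty Dw'\ \ge\ \int_0^\infty Dw' .$$

On the other hand, $U'(0)=0$ and $U>0$, so integrating by parts twice gives

$$-\int_0^NU''\chi=-U'(N)\chi(N)+U(N)\chi'(N)+\epsilon U(1)-\int_1^NU\chi''\le|U'(N)|\chi(N)+\epsilon U(1).$$

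The first term on the right tends to zero along a sequence $N\to\infty$, because $U'\rho$ is integrable. Hence $\int Dw'\le\epsilon U(1)$.

As $\epsilon\to0$, $w'(y)\to by/\rho(y)$ almost everywhere. Fatou's lemma and the continuity of $D$ give $D\equiv0$. Both quantities in (A1) therefore vanish for all $t$, so $u''=0$ almost everywhere. Now apply (3) and Theorem 2.2(c). ∎

**Proof of Theorem 2.4.** We need two elementary inequalities.

**LEMMA A.2.** *For $t>0$ and $\delta\ge0$, $F_\delta(te^{\delta/d})\ge F_0(t)$. If $0\le\beta\le r^2$ and $\delta=\lambda(1-M)$, then $r^2e^{\delta/d}\le r^2-\beta\log M$.*

*Proof.* Let $f_{d,\delta}$ be the noncentral $\chi^2_d$ density. Its representation as a Poisson mixture of central densities gives

$$\partial_\delta F_\delta=-f_{d+2,\delta},\qquad f_{d+2,\delta}(y)\le(y/d)f_{d,\delta}(y),$$

with equality in the second relation when $\delta=0$. So $F_\delta(te^{\delta/d})$ is nondecreasing in $\delta$. For the second claim,

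$$r^2(e^{\delta/d}-1)=\beta\sum_{j\ge1}\Big(\frac{\beta}{r^2}\Big)^{j-1}\frac{(1-M)^j}{j!}\le\beta\sum_{j\ge1}\frac{(1-M)^j}{j}=-\beta\log M.\quad∎$$

Assume (a), and put $a^2=\lambda s^2/\tau^2=\lambda(1-M)$. Then $\Delta h_s\le a^2h_s$. For any $c>0$, Fubini's theorem gives

$$\int u\,(a^2-\Delta)\zeta=\int K(v)\Big\{\int\big((a^2-\Delta)\zeta\big)(v+t)\,h_s(dt)\Big\}dv\ge0.\tag{A2}$$

By Theorem 2.1, $P_G(|\theta-m|\le cs\mid x,\sigma)\ge F_{a^2}(c^2)$ for all $c$. This is the stochastic ordering, and with Lemma A.2 it gives (b). Taking $x=\mu$ and $\sigma\to\infty$ gives $P_G(|\theta-\mu|\le c\tau)\ge F_\lambda(c^2)$, so $G$ is sub-Gaussian.

Clearly (b) implies (c). Assume (c). Put $c_n^2=r^2-\beta\log M_n$, and define $a_n\ge0$ by $F_{a_n^2}(c_n^2)=1-q$. The derivative computed in Lemma A.2 gives

$$a_n^2=\{1+o(1)\}\,d(c_n^2-r^2)/r^2 .$$

Since $1-M_n=s_n^2/\tau^2$, it follows that $a_n^2/s_n^2\to\lambda/\tau^2$. Let $K_n$ be the kernel for $(a_n,c_n)$. Testing the inequality of Theorem 2.1 against $y\mapsto\zeta(s_ny)$ gives

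$$\int\Big\{\int K_n(v)\Big(\frac{a_n^2}{s_n^2}\zeta-\Delta\zeta\Big)(\theta+s_nv)\,dv\Big\}h(d\theta)\ge0 .$$

When $s_n\le\tau/2$, the inner integral is bounded in absolute value by

$$C\,P(\theta+s_nZ\in\operatorname{supp}\zeta)\le C'e^{-|\theta-\mu|^2/(2\tau^2)},$$

which is $h$-integrable. Also, $K_n$ converges to the positive kernel for $(0,r)$. Dominated convergence gives $\int(\lambda\tau^{-2}\zeta-\Delta\zeta)\,dh\ge0$, which is (a). ∎

**Proof of Theorem 2.5.** Put $b=(\log g)'$. Under $g$, the posterior density of $v=(\theta-x)/\sigma$ is proportional to $\phi(v)g(x+\sigma v)$. The following estimates are uniform for $x$ in compact sets.

Since $g$ integrates to one, the region $|v|>\sigma^{-1/4}$ has posterior mass $O(\phi(\sigma^{-1/4})/\sigma)=o(\sigma^2)$. On its complement, Taylor's theorem shows that the posterior density is the

$$N\Big(\frac{\sigma b}{1-\sigma^2b'},\ \frac1{1-\sigma^2b'}\Big)$$

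density times $1+o(\sigma^2)(1+v^2)$. The equal-tailed interval therefore has endpoints

$$x+\sigma^2b(x)\pm\sigma z\{1+\sigma^2b'(x)/2\}+o(\sigma^3).\tag{A3}$$

The same holds for a shortest interval. Indeed, its endpoints in $v$ tend to $\pm z$ and have equal posterior density. This fixes its midpoint in $v$ to $o(\sigma^2)$, and its mass then fixes its length.

Let $w=\zeta/g$ and

$$A_\sigma(\theta)=\int w(x)\{I(\theta\in CI_g(x,\sigma))-(1-q)\}\,\sigma^{-1}\phi\Big(\frac{x-\theta}\sigma\Big)dx .$$

The hypothesis implies $\int A_{\sigma_n}dG\ge0$. At distance greater than one from the support of $w$, $A_\sigma=o(\sigma^2)$ uniformly.

For the remaining $\theta$, substitute $x=\theta+\sigma v$, and evaluate $b,b',w,w',w''$ at $\theta$. By (A3), up to a set of $v$ of measure $o(\sigma^2)$, coverage means

$$|v+\sigma b|\le z(1-\sigma^2b'/2).$$

The integrals of $\phi$, $v\phi$ and $v^2\phi$ over this interval are, respectively,

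$$1-q-\sigma^2z\phi(z)(b'+b^2)+o(\sigma^2),\qquad-2\sigma z\phi(z)b+o(\sigma),\qquad1-q-2z\phi(z)+o(1).$$

Expanding $w(\theta+\sigma v)$ to second order now gives, uniformly in $\theta$,

$$\sigma^{-2}A_\sigma\to-z\phi(z)\{(b'+b^2)w+2bw'+w''\}=-z\phi(z)\,\zeta''/g .$$

Thus $\int\zeta''g^{-1}dG\le0$ for every $\zeta$. The measure $G/g$ therefore has a nonnegative concave density on $\mathbb R$, which must be constant. ∎

**Proof of Theorem 3.1.** The "if" parts follow from Theorem 2.4 with constant estimators. The "only if" parts follow from Theorems 2.2(b) and 2.4 and the next lemma.

**LEMMA A.3.** *If $G$ is not a point mass and $(\hat\mu,\hat\tau)$ controls the FCR at $G$, there are $\mu$ and $0<\tau<\infty$ such that (2) is valid at every $\sigma\in S$. If the estimators converge almost surely to a constant, $(\mu,\tau)$ can be taken to be that limit.*

*Proof.* Almost surely, the infinite sequence $(X_i,\sigma_i)$ is dense in $\mathbb R^d\times S$. By (1) and Fatou's lemma, with positive probability the maximum in (1) has lower limit at most $q$. Fix a realization with both properties, on which the estimators converge if they do so almost surely. We obtain a subsequence $(\mu_n,\tau_n)$ of estimates such that, for every fixed $i$, the posterior coverage of the $i$th ball has lower limit at least $1-q$.

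The radius of the first ball is bounded, so its center must be bounded. Hence $\mu_n/(1+\tau_n^2)$ is bounded. Passing to a further subsequence, one of two cases occurs:

1. $(\mu_n,\tau_n)\to(\mu,\tau)$ with $\tau<\infty$, and the balls converge to $CI_{\mu,\tau}$.
2. $\tau_n\to\infty$ and $\mu_n/\tau_n^2\to b$, and the balls converge to $\{\theta:|\theta-x-\sigma^2b|\le r\sigma\}$.

By upper semicontinuity and density, the limiting balls have posterior coverage at least $1-q$ for all $x$ and all $\sigma\in S$.

In case 1 with $\tau=0$, the posterior odds against $\theta=\mu$ would be bounded in $x$. They are proportional to

$$\int_{\theta\ne\mu}\exp\{\sigma^{-2}(x-\mu)\cdot(\theta-\mu)-|\theta-\mu|^2/(2\sigma^2)\}\,G(d\theta),$$

which is unbounded because $G$ is not the point mass at $\mu$.

In case 2, averaging over $x$ gives $P(|Z+\sigma b|\le r)\ge1-q$. This forces $b=0$ and posterior coverage exactly $1-q$ almost everywhere. With $k$ as in Theorem 2.2, taking Fourier transforms gives $\hat k(\sigma\omega)\hat G(\omega)\equiv0$. This is impossible, since $\hat G\ne0$ near the origin and $\hat k$ is analytic and not identically zero. Only case 1 with $\tau>0$ remains. ∎

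**Proof of Theorem 3.2.** We first give a sufficient condition.

**LEMMA A.4.** *Let $G\in\mathcal G_\lambda(\mu,\tau)$. If $\hat\mu-\mu$ and $(\hat\tau^2-\tau^2)\sqrt{\log p}$ tend to zero in probability, the procedure controls the FCR at $G$. Its centers and radii differ from those of $CI_{\mu,\tau}$ by $o_P(1)$ times the radius of the latter, uniformly in $i$.*

*Proof.* Let $\xi_i=|X_i-\mu|/(\tau^2+\sigma_i^2)^{1/2}$. Since $G$ is sub-Gaussian, $\max_i\xi_i=O_P(\sqrt{\log p})$. The following bounds, which are those in the proof of Theorem 3.1 of ZH, follow by direct calculation:

$$\frac{|\hat m_i-m_i|}{s_i}\le\frac{|\hat\tau^2-\tau^2|}{2\tau\hat\tau}\,\xi_i+\max\Big(1,\frac{\tau^2}{\hat\tau^2}\Big)\frac{|\hat\mu-\mu|}\tau,\qquad
\Big|\frac{\hat M_i}{M_i}-1\Big|\le\frac{|\hat\tau^2-\tau^2|}{\tau^2}.$$

Both are $o_P(1)$ uniformly in $i$. Since $c_i^2=r^2-\beta\log M_i\ge r^2$, the second assertion follows.

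Fix $0<\epsilon<1$. With probability tending to one, every $CI_i$ contains the ball with center $m_i$ and radius $(1-\epsilon)c_is_i$. Put $\delta_i=\lambda(1-M_i)$. By Theorem 2.4 and Lemma A.2, this ball has posterior probability at least

$$F_{\delta_i}\big((1-\epsilon)^2c_i^2\big)\ge F_{\delta_i}\big((1-\epsilon)^2r^2e^{\delta_i/d}\big)\ge F_0\big((1-\epsilon)^2r^2\big).$$

Apply (1) and let $\epsilon\to0$. ∎

If $G$ satisfies the condition of the theorem, it has all moments. The estimators (5) are then $\sqrt p$-consistent, and Lemma A.4 applies.

Conversely, suppose that the FCR is controlled. By Theorem 3.1(b), $G$ is sub-Gaussian. So the estimators (5) converge almost surely to the stated $(\mu,\tau)$. Lemma A.3 and Theorem 2.4 then give $G\in\mathcal G_\lambda(\mu,\tau)$.

Next suppose that $G$ has finite second moments and the condition fails. By Theorem 2.4, the posterior non-coverage of $CI_{\mu,\tau}$ exceeds $q$ at some $(x,\sigma)$ with $\sigma\in S$. By semicontinuity, it exceeds some $q'>q$ on a neighborhood $A$ of that point, for all hyper-parameters near $(\mu,\tau)$. The rule selecting the $i$ with $(X_i,\sigma_i)\in A$ has $R/p\to\eta>0$ and $\liminf FCR_G\ge q'$.

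It remains to identify the class when $\beta=0$. For any $\lambda$, standardize to $\mu=0$ and $\tau=1$, and let $\nu=\lambda h-\Delta h$, a nonnegative measure. For every polynomial $Q$,

$$\int Q\phi\,d\nu=\lambda E_GQ-E_G\{\Delta(Q\phi)/\phi\}.\tag{A4}$$

To see this, test $\nu$ against $Q\phi$ multiplied by smooth cutoffs increasing to one. The right side converges because $G$ has all moments. Taking $Q=(1+|\theta|^2)^j$ first shows that $\phi\,d\nu$ has all moments, so the left side converges too.

With $Q=1$, (A4) gives $\int\phi\,d\nu=\lambda-E_G(|\theta|^2-d)=\lambda$. If $\lambda=0$, then $\nu=0$, so $h$ is harmonic and hence constant. ∎

**Proof of Theorem 3.3.** Let $G\in\mathcal G_0(\mu,\tau)$, and let $H$ be the convolution of $h$ with the $N(0,\tau^2I)$ density. Then

$$L(t):=E_Ge^{t\cdot\theta}=e^{t\cdot\mu+\tau^2|t|^2/2}H(\mu+\tau^2t).$$

Since $G$ is sub-Gaussian, $H$ is finite and smooth. It is superharmonic by the argument of (A2).

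For any $y_0$, the function $y\mapsto H(y)e^{|y-y_0|^2/(2\tau^2)}$ is a mixture of exponentials of affine functions, hence convex. So $H(y_0)$ is at most $e^{1/(2\tau^2)}$ times the average of $H$ over the unit ball about $y_0$. That ball lies in the ball of radius $1+|y_0-y_1|$ about any $y_1$. The mean value inequality on the larger ball gives

$$H(y_0)\le e^{1/(2\tau^2)}(1+|y_0-y_1|)^dH(y_1).$$

Use this in both directions, together with $H(\mu)=1$, to obtain

$$\log L(t)=t\cdot\mu+\tau^2|t|^2/2+O(\log(2+|t|)).$$

Given the $\sigma_i$'s, the terms averaged in $\hat\ell(t)$ are independent, with mean $L(t)$ and second moment at most $e^{\sigma_*^2|t|^2}L(2t)$. Their number is almost surely of order $p$. For $|t|=T$, the relative variance of the average is therefore $O(e^{CT^2}/p)$, which tends to zero. Hence $\hat\ell(\pm Te_j)-\log L(\pm Te_j)\to0$ in probability, and

$$\hat\mu-\mu=O_P(\log T/T),\qquad\hat\tau^2-\tau^2=O_P(\log T/T^2)=o_P((\log p)^{-1/2}).$$

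Lemma A.4 gives both assertions. ∎

**Proof of Theorem 4.1.** Here $\lambda=z^{-2}$, and $z\ge1$ is the condition $\beta\le r^2$. If $G$ has infinite variance, the intervals fail by Theorem 3.1(b). Otherwise, the truncation of $\hat\tau^2$ is almost surely inactive for large $p$, and Theorem 3.2 gives the characterization.

Standardize $G$, and apply (A4) with $Q=1$, $\theta$ and $\theta^2-1$. The corresponding values of $(Q\phi)''/\phi$ are $\theta^2-1$, $\theta^3-3\theta$ and $\theta^4-6\theta^2+3$. Therefore

$$\int\phi\,d\nu=\lambda,\qquad\int\theta\phi\,d\nu=-\kappa_3,\qquad\int\theta^2\phi\,d\nu=\lambda-\kappa_4 .$$

The Cauchy–Schwarz inequality gives $\kappa_3^2\le\lambda(\lambda-\kappa_4)$, which is the stated bound.

For equality, take $h(\theta)=A\cosh(\theta/z)+Be^{-|\theta|/z}$ with $A,B>0$. The first term alone yields a prior of variance $1+z^{-2}$. The second alone yields a prior of variance less than one, since it decreases in $|\theta|$. We can therefore choose $A$ and $B$ so that $G$ is a probability distribution with mean zero and variance one. Then $\nu$ is a point mass of size $2B/z$ at zero, so (4) holds and $\kappa_4=\lambda$. ∎
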